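# A deterministic algorithm for the Densest k-Subgraph problem with ratio (2e − o(1)) ln c / c for large c = n/k

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Densest k-Subgraph problem asks for $k$ vertices of an $n$-vertex graph that induce as many edges as possible. Write $c=n/k$. Billionnet and Roupin gave a deterministic algorithm of ratio $\max(d,\frac{8}{9c})$, where $d$ is the density of the graph, and asked whether $\frac1c$ can be reached deterministically. For large $c$, Ghoshal and Lee later obtained the ratio $\Omega(\frac{\ln c}{c})$ with a randomized algorithm running in time $n^{\mathrm{poly}(c)}$. We give a deterministic algorithm of ratio $\frac ec(2\ln c-\ln\ln c-O(1))$ for all $c$ above an absolute constant. It allows non-negative edge weights and solves a single semidefinite program. Its running time is bounded by a polynomial that does not depend on $c$. Assuming the Small-Set Expansion Hypothesis, we prove that for every large fixed rational $c$ this ratio is optimal up to the $O(1)$ term. We also obtain the ratio $\frac1c$ deterministically for every $c$, by linear programming.

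**Keywords:** Approximation, Semidefinite programming, Derandomization, Small-set expansion.

## 1. Introduction

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with rational edge weights $w_{ij}\ge0$, and put $w_{ij}=0$ for non-edges. For $S\subseteq V$, let $w(S)$ be the total weight of the edges inside $S$. The Heaviest k-Subgraph problem (HSP) is to maximize $w(S)$ subject to $|S|=k$. The Densest k-Subgraph problem (DSP) is the case of unit weights. We denote the optimum by $\mathrm{OPT}$, assume $2\le k<n$, and set $c=n/k$. An algorithm has *ratio* $r$ if it always returns $k$ vertices of weight at least $r\cdot\mathrm{OPT}$.

As a function of $n$, the ratio $\Omega(n^{-1/4-\varepsilon})$ is attainable for DSP in polynomial time (Bhaskara et al. 2010). This paper concerns ratios expressed in terms of $c$. A ratio of about $\frac1c$ follows from a randomized linear programming algorithm of Goemans (see Feige et al. 2001), and also from semidefinite programming (Feige and Seltser 1997). Randomized semidefinite rounding does better for small constant $c$ (Feige and Langberg 2001, Jäger and Srivastav 2005). Billionnet and Roupin (2008) avoided randomization and proved the ratio $\max(d,\frac8{9c})$ for DSP, with $d=|E|/\binom n2$. They left open whether an efficient deterministic algorithm achieves $\frac1c$.

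For large constant $c$, the strongest results we know of are due to Ghoshal and Lee (2022, Theorems 1.3 and 1.4). Their randomized algorithm has ratio $\Omega(\frac{\ln c}c)$ and runs in time $n^{\mathrm{poly}(c)}$. They also show that, under the Small-Set Expansion Hypothesis (SSEH), exceeding $O(\frac{\ln c}c)$ is NP-hard. The two bounds differ by an unspecified constant factor. Their later general transfer from integrality gaps to hardness (Ghoshal and Lee 2023) loses a factor of order $\ln^2c$, so it does not close this gap.

Our main result (Theorem 3.8) is a deterministic algorithm for HSP with ratio

$$\frac ec\,\bigl(2\ln c-\ln\ln c-C\bigr)\qquad\text{for all } c\ge c_0,$$

where $C$ and $c_0$ are absolute constants. It needs one semidefinite program of order $n$ and $O(n^3\log^{3/2}n)$ further operations, so $c$ may grow with $n$. Under SSEH, the same expression with $+C'$ in place of $-C$ is NP-hard to achieve for DSP, for an absolute constant $C'$ and every large fixed rational $c$ (Theorem 4.5). Under that hypothesis, the best possible ratio is thus determined up to an additive $O(\frac1c)$.

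We have not optimized the constants, and our $c_0$ is very large. A separate short argument gives the ratio $\frac1c$ for every $c$ (Theorem 3.2), which answers the question of Billionnet and Roupin.

Section 2 reviews the relaxations and the rounding ideas on which we build. Section 3 contains the algorithms. Section 4 proves the hardness result and compares the guarantees, and Section 5 concludes.

## 2. Relaxations and randomized approaches

Throughout, $\mu=1/c$ and $L=\ln c$. For a vector $y$ and a symmetric matrix $X$, let

$$f(y)=\sum_{i<j}w_{ij}y_iy_j,\qquad \langle w,X\rangle=\sum_{i<j}w_{ij}X_{ij}.$$

We call $z\in[0,1]^n$ a *fractional solution* if $\sum_iz_i\le k$.

Deleting a vertex of least weighted degree from a set of $N$ vertices loses at most a fraction $2/N$ of its weight. Iterating gives the classical greedy bound (see Asahiro et al. 2000).

**Lemma 2.1.** *From a set $T$ of $N\ge k$ vertices, greedy deletion finds $k$ vertices of weight at least $\frac{k(k-1)}{N(N-1)}w(T)$.*

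With $T=V$, this gives the ratio $d$ for DSP. The algorithms of Goemans and of Billionnet and Roupin start from the linear relaxation

$$(PL)\qquad\max\Bigl\{\sum_{i<j}w_{ij}\min(x_i,x_j)\ :\ \sum_ix_i=k,\ x\in[0,1]^n\Bigr\}.$$

We also use the following relaxation, which is essentially that of Feige and Seltser:

$$(SDP)\qquad\max\Bigl\{\langle w,X\rangle\ :\ X\succeq0,\ \operatorname{tr}X=k,\ \sum_jX_{ij}=kX_{ii},\ 0\le X_{ij}\le X_{ii}\le1\Bigr\}.$$

The matrix with diagonal entries $\mu$ and other entries $\mu\frac{k-1}{n-1}$ satisfies the equations. It is positive definite and satisfies the non-trivial inequalities with inverse-polynomial slack. Hence the ellipsoid method (Grötschel et al. 1988), followed by a slight mixing with this matrix, finds in deterministic polynomial time an exactly feasible rational $X$ with

$$\langle w,X\rangle\ge(1-1/n)\,\mathrm{OPT},\qquad x_i:=X_{ii}>0\quad(i\in V).\tag{1}$$

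Gaussian rounding can gain a logarithmic factor over independent rounding, as Kindler et al. (2016) showed for constraint satisfaction over large alphabets. To measure this gain we use Mehler's formula. Let $\varphi$ be the standard normal density, and let $\varphi_r$ be the density of two standard normal variables with correlation $r$. For $|r|<1$,

$$K_r(s,t):=\frac{\varphi_r(s,t)}{\varphi(s)\varphi(t)}=\frac1{\sqrt{1-r^2}}\exp\Bigl(\frac{2rst-r^2(s^2+t^2)}{2(1-r^2)}\Bigr)=\sum_{m\ge0}r^mh_m(s)h_m(t),\tag{2}$$

where $h_0=1,\ h_1(s)=s,\dots$ are the orthonormal Hermite polynomials.

Two obstacles remain. The first is that correlated rounding makes the number of chosen vertices fluctuate. The usual remedy is to reduce global correlation by conditioning in a semidefinite hierarchy (Barak et al. 2011, Raghavendra and Tan 2012), with a number of levels that grows with $c$. We pursue the same aim by applying a polynomial to the spectrum of $X$, which needs no hierarchy.

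The second is the cost of derandomizing Gaussian rounding by conditional expectations (Mahajan and Ramesh 1999, Engebretsen et al. 2002). We keep this cost low by rounding with functions whose conditional moments have closed forms.

## 3. Deterministic algorithms to approximate HSP

We begin with the ratio $\frac1c$. The next lemma is a deterministic form of Goemans' bound. Its nested sets $A\subset B$ correspond to the solutions of $(PL)$ with equal fractional components used by Billionnet and Roupin.

**Lemma 3.1.** *From an optimal solution $x$ of $(PL)$, one can find in deterministic polynomial time $k$ vertices of weight at least $\frac{k-1}{n-1}\mathrm{OPT}$.*

*Proof.* Consider the chain formed by $\emptyset$, $V$ and the sets $S_t=\{i:x_i\ge t\}$. Let $h$ be the least concave function on $[0,n]$ with $h(|S|)\ge w(S)$ for every $S$ in the chain. For $t$ uniform in $(0,1]$ we have $\mathbb E|S_t|=k$, and $\mathbb E\,w(S_t)$ is the value of $(PL)$. Jensen's inequality gives $h(k)\ge\mathrm{OPT}$.

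If $k$ is a breakpoint of $h$, return the corresponding set. Otherwise, let $A\subset B$ be the sets at the ends of the linear piece containing $k$, with sizes $a<k<b$. The slope $\lambda=\frac{w(B)-w(A)}{b-a}$ satisfies $0\le\lambda\le h(k)/k$, because $h$ is concave and $h(0)=0$.

Add to $A$ a uniformly random $(k-a)$-subset of $B\setminus A$. An edge inside $B$ but not inside $A$ is selected with probability at least $\frac{(k-a)(k-a-1)}{(b-a)(b-a-1)}$. Since $\frac{k-a}{b-a-1}\le\frac k{b-1}$, the expected weight is at least

$$h(k)-\lambda\frac{(k-a)(b-k)}{b-a-1}\ \ge\ h(k)\Bigl(1-\frac{b-k}{b-1}\Bigr)\ \ge\ \frac{k-1}{n-1}\,h(k).$$

Choosing the added vertices one at a time by conditional expectations attains this value. □

**Theorem 3.2.** *For every $c>1$, HSP has a deterministic polynomial-time algorithm of ratio $\frac1c$, which solves $n$ programs of the form $(PL)$.*

*Proof.* Let $j=\lceil c\rceil-1$ and arrange $V$ in a cycle. For each of the $n$ intervals of $j$ consecutive vertices, delete the interval and apply Lemma 3.1. Return the best set found. An optimal set meets at most $jk<n$ intervals, so one of the deletions preserves $\mathrm{OPT}$. The ratio is therefore at least $\frac{k-1}{n-j-1}\ge\frac{k-1}{n-c}=\frac1c$. □

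In the rest of this section, $c$ is larger than a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute. From $X$ we build two fractional solutions. The first, $z^0$, is read from the rows of $X$. It compensates for the value lost when we damp the large eigenvalues of $X$. The second, $z^1$, comes from Gaussian rounding of the damped matrix. We then convert the better of the two into a set of $k$ vertices.

**Algorithm 1.** Let $X$ be feasible for $(SDP)$ and satisfy (1).

1. Put $D=\operatorname{diag}(x_1,\dots,x_n)$, $Q=D^{-1}X/k$ and $q=\lceil L/2\rceil$. Compute $\tilde X=X(I-Q)^q$.
2. For $\alpha\in V$, let $R^\alpha=(X_{\alpha i}/x_\alpha)_{i\in V}$. Let $z^0$ maximize $f$ among the vectors $(R^\alpha+R^\beta)/2$, for $\alpha,\beta\in V$.

The constraints of $(SDP)$ show that $Q$ is stochastic and that every $R^\alpha$ is a fractional solution. Hence $z^0$ is one too.

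**Lemma 3.3.** *The matrix $\tilde X$ is symmetric and satisfies*

$$0\preceq\tilde X\preceq X,\qquad\sum_{i,j}\frac{\tilde X_{ij}^2}{x_ix_j}\le\frac{ck^2}L,\qquad\langle w,\tilde X\rangle\ge\langle w,X\rangle-2^qf(z^0).$$

*Proof.* The matrix $A=D^{-1/2}XD^{-1/2}/k$ is positive semidefinite and similar to $Q$. Its eigenvalues thus lie in $[0,1]$, and its trace is $n/k=c$. We have

$$XQ^m=kD^{1/2}A^{m+1}D^{1/2},\qquad\tilde X=kD^{1/2}A(I-A)^qD^{1/2}.$$

This proves symmetry and the first claim. The sum in the second claim equals $k^2\operatorname{tr}\bigl(A^2(I-A)^{2q}\bigr)$. It is at most $k^2c/L$, since $\lambda(1-\lambda)^{2q}\le\frac1{2q}\le\frac1L$ on $[0,1]$.

For $m\ge1$,

$$(XQ^m)_{ij}=\sum_{\alpha,\beta}\frac{x_\alpha}k\,(Q^{m-1})_{\alpha\beta}\;R^\alpha_iR^\beta_j,$$

and the coefficients form a probability distribution on the pairs $(\alpha,\beta)$. As $XQ^m$ is symmetric, we may replace $R^\alpha_iR^\beta_j$ by $\frac12(R^\alpha_iR^\beta_j+R^\beta_iR^\alpha_j)$. This is at most $2z_iz_j$ for $z=(R^\alpha+R^\beta)/2$. Hence $0\le\langle w,XQ^m\rangle\le2f(z^0)$. The third claim follows by expanding $(I-Q)^q$, whose negative coefficients sum to $-2^{q-1}$. □

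**Notation 1.** Let $v_1,\dots,v_n\in\mathbb R^n$ have Gram matrix $\tilde X$. Put

$$p_i=\frac{x_i+\mu}2,\qquad u_i=\frac{\sqrt\mu}{p_i}\,v_i,\qquad\rho_{ij}=\langle u_i,u_j\rangle.$$

Then $\sum_ip_i=k$. Lemma 3.3, with $p_i^2\ge\mu x_i$ and $p_i\ge x_i/2$, gives

$$p_ip_j\rho_{ij}=\mu\tilde X_{ij},\qquad\|u_i\|^2\le\min\Bigl(1,\frac{2\mu}{p_i}\Bigr),\qquad\sum_{i,j}p_ip_j\rho_{ij}^2\le\frac{4\mu k^2}L.\tag{3}$$

Define

$$\tau=2L-\ln L-12,\qquad b=1-\frac1\tau,\qquad M=\sqrt\tau\,e^{\tau/2}\le\sqrt2\,e^{-6}c\le\frac c{256}.$$

Each vertex receives a vector $a_i$ and a number $t_i$ according to its class.

| Class | Condition | $a_i$ | $t_i$ |
|---|---|---|---|
| light | $p_i\le128\mu$ | $\sqrt b\,u_i$ | $\sqrt\tau$ |
| medium | $128\mu<p_i\le\sqrt\mu$ | $2\sqrt b\,u_i$ | $\sqrt\tau/2$ |
| heavy | $p_i>\sqrt\mu$ | $0$ | $0$ |

By (3), a medium vertex has $\|u_i\|\le\frac18$. So $\|a_i\|^2\le b$ for every $i$, and $\sigma_i^2:=1-\|a_i\|^2\ge1/\tau$. For $g\in\mathbb R^n$, set

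$$y_i(g)=\frac{p_i}{\sigma_i\,\varphi(t_i)}\;\varphi\Bigl(\frac{t_i-\langle a_i,g\rangle}{\sigma_i}\Bigr),\qquad Y=\sum_iy_i.$$

Let $g$ be a standard Gaussian vector and $\xi$ an independent standard normal variable. Then $y_i\varphi(t_i)/p_i$ is the conditional density at $t_i$, given $g$, of the standard normal variable $\langle a_i,g\rangle+\sigma_i\xi$. Using an independent copy of $\xi$ for each factor, also when $i=j$, we obtain

$$\mathbb E\,y_i=p_i,\qquad\mathbb E\,y_iy_j=p_ip_j\,K_{r_{ij}}(t_i,t_j),\qquad\text{where } r_{ij}=\langle a_i,a_j\rangle.\tag{4}$$

**Lemma 3.4.** *We have $0\le y_i(g)\le\frac34$ for all $i$ and $g$, and $\mathbb Ef(y)\ge e(\tau-41)\,\mu\,\langle w,\tilde X\rangle$.*

*Proof.* By definition, $0\le y_i\le p_ie^{t_i^2/2}/\sigma_i$. This bound is at most $128\mu M\le\frac12$ for a light vertex, at most $2c^{-1/4}$ for a medium vertex, and at most $\frac{1+\mu}2$ for a heavy vertex. This proves the first claim.

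By (3) and (4), the second claim follows from

$$K_{r_{ij}}(t_i,t_j)\ge e(\tau-41)\rho_{ij}.\tag{5}$$

This is clear if $\rho_{ij}\le0$. If $i$ or $j$ is heavy, the left side is $1$ and $\rho_{ij}\le\sqrt2\,c^{-1/4}$, so (5) holds for large $c$.

In the remaining cases, put $\rho=b\rho_{ij}\in(0,1)$ and $s=\frac{\tau\rho}{1+8\rho}$. If both vertices are light, the exponent in (2) is $\frac{\tau\rho}{1+\rho}\ge s$. If one is medium, then $\rho\le\frac18$, $r_{ij}t_it_j=\tau\rho$ and $r_{ij}^2(t_i^2+t_j^2)\le8\tau\rho^2$. The exponent is then at least $\tau\rho(1-4\rho)\ge s$. In both cases the left side of (5) is at least $e^s$.

If $s\le5$, then $e^s\ge es=e(\tau-8s)\rho\ge e(\tau-40)\rho$. If $s>5$, then $e^s\ge9es\ge e\tau\rho$. Since $(\tau-40)b\ge\tau-41$, inequality (5) follows. □

**Lemma 3.5.** *We have $\mathbb EY=k$ and $\operatorname{Var}Y=O(k^2/L)$.*

*Proof.* The mean is given by (4). By (2) and (4),

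$$\operatorname{Var}Y=\Bigl\|\sum_ip_it_ia_i\Bigr\|^2+\sum_{i,j}p_ip_j\sum_{m\ge2}r_{ij}^m\,h_m(t_i)h_m(t_j).$$

Let $\chi$ be the indicator vector of the non-heavy vertices. For these vertices, $p_it_ia_i=\sqrt{\tau b\mu}\,v_i$. The entries of $X$ are non-negative and sum to $k^2$, so the first term is

$$\tau b\mu\,\chi^T\tilde X\chi\le\tau\mu\,\chi^TX\chi\le\tau\mu k^2.$$

Next, $K_b(t_i,t_i)=(1-b^2)^{-1/2}e^{t_i^2b/(1+b)}\le M$. Since $|r_{ij}|\le b$ and $|r_{ij}|\le4b|\rho_{ij}|$, the Cauchy–Schwarz inequality bounds the inner sum by

$$(r_{ij}/b)^2\sqrt{K_b(t_i,t_i)\,K_b(t_j,t_j)}\le16M\rho_{ij}^2.$$

By (3), the second term is at most $64M\mu k^2/L\le k^2/(4L)$. □

We now choose $g$ deterministically. Let

$$H=Y^2+9(Y-k)^2,\qquad\theta=\frac{\mathbb Ef(y)}{\mathbb EH},\qquad\Psi(g)=f(y)-\theta H.$$

Then $H\ge\max(Y,\frac34k)^2$, $\mathbb EH=k^2+10\operatorname{Var}Y$ and $\mathbb E\Psi=0$.

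**Algorithm 2.** Put $\Delta=((1+2\tau)\ln n)^{-1/2}$. Let $\mathcal G$ be the set of integer multiples of $\Delta$ of absolute value at most $6\sqrt{\ln n}$.

1. For $\ell=1,\dots,n$, fix $g_\ell\in\mathcal G$ so as to maximize $\mathbb E[\Psi\mid g_1,\dots,g_\ell]$, the later coordinates remaining Gaussian.
2. Return $z^1=k\,y(g)/\max(Y,\frac34k)$.

**Lemma 3.6.** *The vector $z^1$ is a fractional solution, and*

$$f(z^1)\ge\gamma\,\langle w,\tilde X\rangle-O(n^{-2})\,\mathrm{OPT},\qquad\text{where }\ \gamma=\frac{e(\tau-41)\mu}{1+10\operatorname{Var}Y/k^2}.$$

*Algorithm 2 uses $O(n^3\log^{3/2}n)$ arithmetic operations and evaluations of elementary functions. It can be implemented in polynomial time.*

*Proof.* The vector $z^1$ is a fractional solution because $y_i\le\frac34$.

The function $\Psi$ is a linear combination of the monomials $1$, $y_i$ and $y_iy_j$. Since $\theta\le w(V)\le n^2\mathrm{OPT}$, the absolute values of its coefficients sum to $O(n^4)\mathrm{OPT}$. Each monomial takes values in $[0,1]$. It has the form $\exp(-\frac12g^TBg+\text{an affine function of }g)$ with $0\preceq B\preceq2\tau I$.

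Fix $g_1,\dots,g_{\ell-1}$, and let $\psi(s)\in[0,1]$ be the conditional expectation of a monomial given also $g_\ell=s$. Integrating out the later coordinates shows that $\psi(s)$ is proportional to $e^{-\alpha s^2/2+\beta s}$, where $\alpha$ is a Schur complement with $0\le\alpha\le B_{\ell\ell}\le2\tau$. Thus $\psi\varphi$ is a multiple of a normal density of variance at least $1/(1+2\tau)$. Poisson summation gives

$$\Bigl|\sum_{s\in\Delta\mathbb Z}\Delta\,\psi(s)\varphi(s)-\int\psi\varphi\Bigr|\le2\sum_{m\ge1}n^{-2\pi^2m^2}=O(n^{-18}).$$

The points outside $\mathcal G$ contribute $O(n^{-18})$ to the sum. These estimates also hold for $\psi=1$. Hence the probability distribution on $\mathcal G$ proportional to $\varphi$ reproduces the Gaussian mean of every such $\psi$ within $O(n^{-18})$.

Each step therefore lowers the conditional expectation of $\Psi$ by at most $O(n^{-14})\mathrm{OPT}$. Even if each maximization is performed only to within $n^{-3}\max_{i,j}w_{ij}$, we end with $\Psi(g)\ge-O(n^{-2})\mathrm{OPT}$. Since $H\ge\frac9{16}k^2$,

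$$f(z^1)\ge\frac{k^2f(y)}H\ge k^2\theta-O(n^{-2})\,\mathrm{OPT}.$$

Lemma 3.4 gives $k^2\theta\ge\gamma\langle w,\tilde X\rangle$, as required.

As in (4), each conditional moment is an explicit multiple of a normal density in one or two dimensions. The means and covariances are updated in $O(1)$ operations per monomial when a coordinate is fixed. There are $n$ steps, $O(\log^{3/2}n)$ grid points and $O(n^2)$ monomials, which gives the operation count. All the covariance matrices are at least $I/\tau$, so polynomially many bits suffice for the stated accuracy. Finally, replacing the coordinates of $z^1$ by non-negative rational lower approximations within $n^{-4}$ costs $O(n^{-2})\mathrm{OPT}$. □

**Lemma 3.7.** *From a fractional solution $z$, one can find deterministically, in $O(n^3)$ operations, $k$ vertices of weight at least $(1-2/\sqrt k)f(z)$.*

*Proof.* Put each $i$ in a set $T$ independently with probability $z_i$. Let $N=|T|$, $Z=\sum_iz_i$ and

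$$W=(1+k^{-1/2})k^2+(1+k^{1/2})(N-Z)^2.$$

Then $W\ge(k+|N-Z|)^2\ge\max(N,k)^2$. Also $\mathbb EW\le(k+\sqrt k)^2$, because $\operatorname{Var}N\le k$. So $w(T)-f(z)W/(k+\sqrt k)^2$ is a quadratic polynomial in independent bits with non-negative mean.

Conditional expectations yield a set $T$ on which this polynomial is non-negative. Complete $T$ arbitrarily if $N\le k$, and apply Lemma 2.1 otherwise. The resulting weight is at least

$$\frac{k(k-1)}{(k+\sqrt k)^2}f(z)=\frac{\sqrt k-1}{\sqrt k+1}f(z)\ge\Bigl(1-\frac2{\sqrt k}\Bigr)f(z).\qquad\square$$

**Algorithm 3.**

1. If $k<L^2$, return any $k$ vertices containing a heaviest edge.
2. Otherwise, compute a feasible solution $X$ of $(SDP)$ satisfying (1).
3. Compute $\tilde X$ and $z^0$ by Algorithm 1, and $z^1$ by Algorithm 2.
4. Apply Lemma 3.7 to whichever of $z^0,z^1$ has the larger value of $f$.

**Theorem 3.8.** *There are absolute constants $c_0$ and $C$ such that, on every instance of HSP with $c=n/k\ge c_0$, Algorithm 3 returns $k$ vertices of weight at least*

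$$\frac ec\,(2\ln c-\ln\ln c-C)\cdot\mathrm{OPT}.$$

*The algorithm is deterministic, and its running time is bounded by a polynomial in the input size that does not depend on $c$. Apart from solving $(SDP)$ once, it uses $O(n^3\log^{3/2}n)$ operations.*

*Proof.* If $k<L^2$, the ratio is at least $1/\binom k2\ge L^{-4}$, which exceeds $2eL/c$ for large $c$.

Otherwise, let $F=\max(f(z^0),f(z^1))$. By (1) and Lemmas 3.3 and 3.6,

$$(1+2^q\gamma)\,F\ge\bigl(\gamma(1-1/n)-O(n^{-2})\bigr)\mathrm{OPT}.$$

Lemma 3.5 gives $\gamma=e\mu\tau(1-O(1/L))$. Moreover $2^q\le\sqrt c$, so $2^q\gamma=O(L/\sqrt c)$. As $n\ge c$, we obtain $F\ge e\mu\tau(1-O(1/L))\mathrm{OPT}$.

Step 4 loses a fraction at most $2/\sqrt k\le2/L$. The ratio is therefore at least $e\mu(\tau-O(1))$, which is the claimed bound.

Computing $\tilde X$ takes $O(\log n)$ matrix products. All the values $f((R^\alpha+R^\beta)/2)$ are obtained from two more, and the vectors $v_i$ from one factorization. Lemmas 3.6 and 3.7 cover the remaining work. □

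Taking the best output of Lemma 2.1, Theorem 3.2 and Theorem 3.8 gives the following.

**Corollary 3.9.** *DSP has a deterministic polynomial-time algorithm whose ratio is at least $\max(d,\frac1c)$ for all $c$, and at least $\frac ec(2\ln c-\ln\ln c-C)$ for $c\ge c_0$.*

## 4. Optimality of the ratio and comparisons

For a regular graph on a vertex set $U$ and sets $T,T'\subseteq U$, let $\mathcal E(T,T')$ be the probability that a uniformly random oriented edge goes from $T$ to $T'$. The *measure* of $T$ is $|T|/|U|$.

**Small-Set Expansion Hypothesis** (Raghavendra and Steurer 2010). *For every $\eta>0$ there is a rational $\delta\in(0,1)$ for which it is NP-hard to distinguish the following two cases, given a regular graph with $\delta|U|$ an integer.*

- *YES: some $S$ of measure $\delta$ has $\mathcal E(S,S)\ge(1-\eta)\delta$.*
- *NO: every $S$ of measure $\delta$ has $\mathcal E(S,S)\le\eta\delta$.*

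Our reduction uses the symmetrized product of Raghavendra and Steurer (2010), with coordinates resampled as in Raghavendra et al. (2012). The correlation is of order $1/\ln c$, as in Khot et al. (2007) and Ghoshal and Lee (2022). To avoid losing constant factors, we analyse the product directly, by adapting the inductive proof of Majority is Stablest of De et al. (2013). Symmetry and small-set expansion take the place of low influences and hypercontractivity in that proof.

Instances of bounded size can be solved by enumeration, so we assume that $|U|$ is large. In particular, $\delta|U|\ge2$.

**Lemma 4.1.** *In the NO case, sets $T,T'$ of measures $\alpha,\alpha'$ satisfy $\mathcal E(T,T')\le\eta\delta(1+3\alpha/\delta)(1+3\alpha'/\delta)$.*

*Proof.* Since $\lfloor\delta|U|/2\rfloor\ge\delta|U|/3$, we can split $T$ into at most $1+3\alpha/\delta$ parts of measure at most $\delta/2$. Split $T'$ likewise. A part of $T$ and a part of $T'$ lie in a common set of measure $\delta$, so the pair contributes at most $\eta\delta$. □

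Taking $T=T'=U$ shows that such NO instances exist only if $\delta\le16\eta$. We may assume this inequality, since otherwise the distinguishing problem is trivial.

**Construction.** Fix a large rational $c$, and take $\eta$ small in terms of $c$. Let $\Phi$ be the standard normal distribution function, and define $t$ by $\Phi(-t)=\mu$. The usual tail estimate gives $t^2=2L-\ln L+O(1)$. Put

$$\rho=1/\lceil t^2\rceil,\qquad m=\lfloor\mu/\delta\rfloor,\qquad m'=\lfloor(1-\mu)m\rfloor.$$

Let $\pi$ be the distribution on $U^2$ that gives a uniform oriented edge with probability $\rho$, and two independent uniform vertices otherwise.

Draw $B,B'\in U^m$ with independent coordinate pairs. The pair $(B_i,B'_i)$ has law $\pi$ for $i\le m'$ and is uniform on $U^2$ for $i>m'$. Then permute the coordinates of $B$ and of $B'$ by two independent uniform permutations. The resulting distribution $P$ is symmetric, has uniform marginals, and is computable in polynomial time. For $F:U^m\to[0,1]$, define

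$$\operatorname{val}(F)=\sum_{B,B'}P(B,B')F(B)F(B').$$

We use the following function of Mossel and Neeman (2015). For standard normal variables $Z,Z'$ with correlation $\rho$, let

$$J(a,b)=\Pr[Z\le s,\ Z'\le s'],\qquad s=\Phi^{-1}(a),\quad s'=\Phi^{-1}(b).$$

It is smooth on $(0,1)^2$, and $J(a,b)\ge ab$ because $\rho\ge0$. With subscripts denoting partial derivatives, $J_1=\Phi\bigl((s'-\rho s)/\sqrt{1-\rho^2}\bigr)$. Differentiating again and using symmetry gives

$$J_{11}=-\rho\,\frac{\varphi_\rho(s,s')}{\varphi(s)^2},\qquad J_{12}=\frac{\varphi_\rho(s,s')}{\varphi(s)\varphi(s')},\qquad J_{22}=-\rho\,\frac{\varphi_\rho(s,s')}{\varphi(s')^2}.$$

Thus $J$ is concave in each variable, $J_{12}>0$, and

$$J_{11}\alpha^2+2\rho J_{12}\alpha\beta+J_{22}\beta^2\le0\qquad\text{for all }\alpha,\beta\in\mathbb R.\tag{6}$$

Let $\mathcal I=[\mu^2,1-\mu^2]$. Constants in $O_c(\cdot)$ depend only on $c$. Means and norms of functions refer to the uniform distribution.

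**Lemma 4.2.** *Suppose the NO case holds. Let $a,b\in\mathcal I$, and let $u,v:U\to\mathbb R$ have mean zero. Assume that $a+u$ and $b+v$ take values in $\mathcal I$, and that $\|u\|_2^2,\|v\|_2^2\le2\delta/\mu^2$. Then*

$$\mathbb E_{(x,x')\sim\pi}\,J\bigl(a+u(x),\,b+v(x')\bigr)\le J(a,b)+O_c(\delta\eta^{1/9}).$$

*Proof.* Put $\kappa=\eta^{1/9}$, $\bar u=u\,\mathbf 1_{|u|\le\kappa}$ and $\bar v=v\,\mathbf 1_{|v|\le\kappa}$. We claim that pointwise, with $J$ and its derivatives on the right evaluated at $(a,b)$,

$$\begin{aligned}J(a+u,b+v)\le{}&J+J_1u+J_2v+\tfrac12J_{11}\bar u^2+J_{12}\bar u\bar v+\tfrac12J_{22}\bar v^2\\&+O_c\bigl(\kappa(u^2+v^2)+\mathbf 1_{|u|>\kappa^2}\mathbf 1_{|v|>\kappa^2}\bigr).\end{aligned}\tag{7}$$

First, $J(a+u,b)\le J+J_1u+\frac12J_{11}\bar u^2+O_c(\kappa u^2)$. This follows from Taylor's theorem when $|u|\le\kappa$, and from concavity otherwise. The same holds in the second variable.

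It remains to bound the mixed difference

$$J(a+u,b+v)-J(a+u,b)-J(a,b+v)+J(a,b),$$

which is $uv$ times the mean of $J_{12}$ over a rectangle in $\mathcal I^2$. If $|u|,|v|\le\kappa$, it equals $J_{12}\bar u\bar v+O_c(\kappa|uv|)$. Otherwise $\bar u\bar v=0$ and the difference is $O_c(|uv|)$. In that case, either both $|u|$ and $|v|$ exceed $\kappa^2$, or the smaller is at most $\kappa$ times the larger, so that $|uv|\le\kappa(u^2+v^2)$. This proves (7).

Now take expectations in (7). The linear terms vanish. Since $u$ has mean zero, $|\mathbb E\bar u|\le\|u\|_2^2/\kappa$, and likewise for $v$. Applying Cauchy–Schwarz to the edge part of $\pi$, we get

$$\mathbb E_\pi\,\bar u(x)\bar v(x')\le\rho\|\bar u\|_2\|\bar v\|_2+O_c(\delta^2\kappa^{-2}).$$

By (6), the quadratic terms contribute at most $O_c(\delta^2\kappa^{-2})$.

The sets $\{|u|>\kappa^2\}$ and $\{|v|>\kappa^2\}$ have measure $O_c(\delta\kappa^{-4})$. By Lemma 4.1, the product of their indicators has expectation $O_c((\eta\delta+\delta^2)\kappa^{-8})$ under $\pi$. As $\delta\le16\eta$, the total error is $O_c(\delta\kappa+\delta\eta\kappa^{-8})=O_c(\delta\eta^{1/9})$. □

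**Lemma 4.3.** *In the YES case, some $F:U^m\to\{0,1\}$ with $\mathbb EF\le\mu$ satisfies*

$$\operatorname{val}(F)\ge(1-\mu)^2\rho\mu-O(\eta).$$

*In the NO case, every $F:U^m\to[0,1]$ with $\mathbb EF=\mu$ satisfies*

$$\operatorname{val}(F)\le\frac{e\mu^2}{(1-\mu)^2(1-\rho)^3}+O_c(\eta^{1/9}).$$

*Proof.* In the YES case, let $F(B)=1$ exactly when some coordinate of $B$ lies in $S$. Then $\mathbb EF\le m\delta\le\mu$. Each of the first $m'$ coordinate pairs lies in $S^2$ with probability at least $\omega=\rho(1-\eta)\delta$. Hence

$$\operatorname{val}(F)\ge1-(1-\omega)^{m'}\ge m'\omega(1-m'\omega).$$

The bound follows from $m'\omega\le\mu$ and $m'\delta\ge(1-\mu)\mu-2\delta$.

In the NO case, average $F$ over coordinate permutations to get $\bar F$, and put $F^*=(1-\mu)\bar F+\mu^2$. This function is symmetric, has mean $\mu$ and takes values in $\mathcal I$. With $B,B'$ taken before the permutations,

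$$(1-\mu)^2\operatorname{val}(F)\le\mathbb E\,F^*(B)F^*(B').$$

Let $a_\ell=\mathbb E[F^*(B)\mid B_1,\dots,B_\ell]$, and define $b_\ell$ from $B'$ in the same way. Fix the first $\ell<m'$ coordinate pairs. Then $a_{\ell+1}-a_\ell=u(B_{\ell+1})$ for a function $u$ of mean zero.

By symmetry, for each $i>\ell$, the projection of $F^*(B)-a_\ell$ onto the functions of $B_i$ is $u(B_i)$. These $m-\ell$ projections are orthogonal, so $(m-\ell)\|u\|_2^2\le1$. Since $m-\ell\ge\mu m\ge\mu^2/(2\delta)$, we obtain $\|u\|_2^2\le2\delta/\mu^2$. The same holds for $b_{\ell+1}-b_\ell$.

Lemma 4.2 therefore applies at each of the $m'\le1/\delta$ steps. The last $m-m'$ coordinates of $B$ and $B'$ are independent, so

$$\mathbb E\,F^*(B)F^*(B')=\mathbb E\,a_{m'}b_{m'}\le\mathbb E\,J(a_{m'},b_{m'})\le J(\mu,\mu)+O_c(\eta^{1/9}).$$

Finally, $J(\mu,\mu)=\mu^2\,\mathbb EK_\rho(Z_1,Z_2)$, where $Z_1,Z_2$ are independent standard normal variables conditioned to exceed $t$. By (2), $K_\rho(s,s')\le(1-\rho)^{-1}e^{\rho(s^2+s'^2)/2}$. The variable $(Z_1^2-t^2)/2$ has density proportional to $e^{-x}/\sqrt{t^2+2x}$ on $x\ge0$, so it is stochastically dominated by a standard exponential variable. Thus $\mathbb Ee^{\rho Z_1^2/2}\le e^{\rho t^2/2}/(1-\rho)$. As $\rho t^2\le1$, we conclude that $J(\mu,\mu)\le e\mu^2(1-\rho)^{-3}$. □

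A standard quasirandom blow-up removes the weights.

**Lemma 4.4.** *One can build in polynomial time a simple graph whose vertex set consists of equal blocks indexed by $U^m$, and whose order $n$ makes $n/c$ an integer, with the following property. Let $T$ be a vertex set inducing $|E(T)|$ edges, and let $F_T(B)$ be the fraction of block $B$ that lies in $T$. If $\nu$ is the block size, then*

$$2|E(T)|/\nu^2=\operatorname{val}(F_T)+o(1)$$

*uniformly in $T$ as $|U|\to\infty$.*

*Proof.* Let $N=|U|^m$, let $p\in[N^5,2N^5]$ be prime, and let $h$ be the numerator of $c$. Each block consists of $h$ copies of $\mathbb Z_p$, so $\nu=hp$ and $n/c=Nhp/c$ is an integer. Join two distinct vertices, a copy of $x$ in block $B$ and a copy of $x'$ in block $B'$, when

$$xx'\bmod p<\lfloor pP(B,B')\rfloor.$$

The non-constant Fourier coefficients of an interval in $\mathbb Z_p$ have absolute sum $O(\log p)$. For $r\not\equiv0$, the matrix $(\zeta^{rxx'})_{x,x'}$, with $\zeta$ a primitive $p$-th root of unity, has operator norm $\sqrt p$. So the number of ordered adjacent pairs of $T$ between blocks $B$ and $B'$, divided by $\nu^2$, is

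$$P(B,B')F_T(B)F_T(B')+O(p^{-1/2}\log p).$$

The error term also covers the floor and the omitted loops. Summing over the $N^2$ pairs of blocks proves the lemma. □

**Theorem 4.5.** *Assume SSEH. There is an absolute constant $C'$ such that, for every sufficiently large fixed rational $c$, it is NP-hard to approximate DSP on simple graphs with $k=n/c$ with ratio*

$$\frac ec\,(2\ln c-\ln\ln c+C').$$

*Proof.* Use the graph of Lemma 4.4. In the YES case, take the blocks on which the function of Lemma 4.3 equals $1$, and complete them to $k$ vertices. In the NO case, every set $T$ of $k$ vertices has $\mathbb EF_T=\mu$.

For $\eta$ small and $|U|$ large, the quotient of the NO upper bound by the YES lower bound is arbitrarily close to

$$\frac{e\mu}{\rho\,(1-\mu)^4(1-\rho)^3}=e\mu\bigl(t^2+O(1)\bigr)=\frac ec\bigl(2L-\ln L+O(1)\bigr).$$

The constants here are absolute. An algorithm with a larger ratio would distinguish the two cases. □

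Table 1 places these results beside the closest earlier ones.

| Result | Ratio | Range | Deterministic | Main cost |
|---|---|---|---|---|
| Billionnet and Roupin (2008) | $\frac8{9c}$ | all $c$, unit weights | yes | one linear program |
| Theorem 3.2 | $\frac1c$ | all $c$ | yes | $n$ linear programs |
| Ghoshal and Lee (2022) | $\Omega(\frac{\ln c}c)$ | all $c$ | no | time $n^{\mathrm{poly}(c)}$ |
| Theorem 3.8 | $\frac ec(2\ln c-\ln\ln c-C)$ | $c\ge c_0$ | yes | one semidefinite program |

TABLE 1. *Guarantees in terms of $c=n/k$.*

For small values such as $c=2,3,4$, our guarantee is $\frac1c$, and the randomized semidefinite algorithms cited in Section 1 remain better. When $c$ exceeds $n^{1/4}$ by a polynomial factor, the algorithm of Bhaskara et al. has the better ratio. This is consistent with Theorem 4.5, in which $c$ is fixed.

## 5. Conclusion

For large $c$, one semidefinite program and a deterministic rounding achieve the ratio $\frac ec(2\ln c-\ln\ln c-O(1))$. Under SSEH, and unless P = NP, neither of the two leading terms can be improved in polynomial time. Two questions remain. The first is to determine the additive constant, and more generally the exact threshold for each fixed $c$. The second is whether a ratio of order $\frac{\ln c}c$ can be obtained, uniformly in $c$, at the cost of linear programming alone.
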